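# Permute-and-Flip Is Instance Optimal: The Exact Competitive Ratio Is $1+e^{-2}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much room for improvement the permute-and-flip mechanism leaves in differentially private selection. McKenna and Sheldon proved that it is the best regular mechanism on average over a bounded lattice of score vectors, provided $\epsilon\ge\log\frac{3+\sqrt5}{2}\approx0.96$. We give a guarantee that needs neither the average nor the condition on $\epsilon$. On every lattice score vector, the error of permute-and-flip is at most $1+e^{-2}\approx1.135$ times that of any regular mechanism, in expectation and in every tail probability. This constant is the best possible for every $\epsilon>0$. On arbitrary real scores the factor is at most $1.14\,e^{\epsilon}$. We also lower the threshold for exact optimality on average to $\log2$, and show that it cannot be lowered further.

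## 1 Introduction

Permute-and-flip [10] is a linear-time mechanism for privately selecting a candidate with a high quality score. McKenna and Sheldon showed that it is never worse than the exponential mechanism [11]. They also compared it with all *regular* mechanisms, meaning those that are symmetric, shift-invariant and monotone. Their strongest result of this kind says that permute-and-flip minimizes the expected error summed over a bounded lattice of score vectors, when $\epsilon\ge\log\frac{3+\sqrt5}{2}$.

That theorem has two limitations. It excludes small privacy budgets, such as the values $0.01$ and $0.04$ highlighted in their experiments. It also concerns one particular average, so it does not prevent another mechanism from being far better on the scores that arise in a given application.

In this work, we remove both limitations. For every $\epsilon$ and every lattice score vector, no regular mechanism improves on permute-and-flip by more than a factor of $1+e^{-2}$, even if it was designed for that vector. We construct regular mechanisms that approach this factor. The same method settles a question raised in [10]: the expected error of the exponential mechanism never exceeds twice that of permute-and-flip. Finally, we determine exactly when permute-and-flip is optimal on average, for every product weighting of the bounded lattice.

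## 2 Preliminaries

### 2.1 Private Selection

There are $n\ge2$ candidates, with a score vector $q\in\mathbb R^n$ whose entries have sensitivity $\Delta$. We rescale so that $2\Delta=1$, which turns the $2\Delta$-lattice of [10] into $\mathbb Z^n$. Throughout, $\epsilon>0$ and $\theta=e^{-\epsilon}$.

For a mechanism $\mathcal M$, write $x_r(q)=\Pr[\mathcal M(q)=r]$. Its error is $\mathcal E(\mathcal M,q)=q_*-q_{\mathcal M(q)}$, where $q_*=\max_r q_r$. As in [10], privacy must hold for all score functions of sensitivity $\Delta$.

**Definition 1 (Differential Privacy).** $\mathcal M$ is $\epsilon$-differentially private ($\epsilon$-DP) if $x_r(q)\ge\theta x_r(q')$ for all $r$ whenever $\|q-q'\|_\infty\le\Delta$.

**Definition 2 (Regularity [10]).** $\mathcal M$ is *regular* if it has three properties.

- **Symmetry:** permuting the scores permutes the output probabilities in the same way.
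- **Shift-invariance:** $x_r(q+c\mathbf 1)=x_r(q)$ for all $c\in\mathbb R$.
- **Monotonicity:** $x_r(q)$ is nondecreasing in $q_r$ and nonincreasing in each $q_s$ with $s\ne r$.

Because probabilities sum to one, the second half of monotonicity implies the first. Every shift-invariant $\epsilon$-DP mechanism satisfies

$$x_r(q)\ge\theta\,x_r(q+e_r), \tag{1}$$

since $q+e_r-\frac12\mathbf 1$ is within $\Delta$ of $q$. Conversely, a regular mechanism that satisfies (1) for all $q$ and $r$ is $\epsilon$-DP [10, Proposition 2].

### 2.2 Permute-and-Flip

Let $p_r=\theta^{\,q_*-q_r}$ and $Z=\sum_r p_r$. The exponential mechanism $\mathcal M_{EM}$ selects $r$ with probability $p_r/Z$. Permute-and-flip, $\mathcal M_{PF}$, visits the candidates in uniformly random order and stops at $r$ with probability $p_r$. Both are regular and $\epsilon$-DP [10, 11]. We use the formula

$$\Pr[\mathcal M_{PF}(q)=r]=p_rg_r,\qquad g_r=\int_0^1\prod_{s\ne r}(1-tp_s)\,dt. \tag{2}$$

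This is an integral form of [10, Lemma 2]. To obtain it, generate the order from independent uniform arrival times and condition on the arrival time $t$ of $r$. Note that $p_r\ge p_s$ implies $g_r\ge g_s$.

## 3 Instance Optimality of Permute-and-Flip

In this section, we compare permute-and-flip with every regular mechanism, one score vector at a time.

**Theorem 1 (Instance Optimality).** *Let $\mathcal M$ be regular and $\epsilon$-DP. For all $q\in\mathbb Z^n$ and all $t\ge0$,*

$$\Pr[\mathcal E(\mathcal M_{PF},q)\ge t]\le(1+e^{-2})\Pr[\mathcal E(\mathcal M,q)\ge t],$$

$$\mathbb E[\mathcal E(\mathcal M_{PF},q)]\le(1+e^{-2})\,\mathbb E[\mathcal E(\mathcal M,q)].$$

*For all $q\in\mathbb R^n$, both inequalities hold with $1.14\,e^{\epsilon}$ in place of $1+e^{-2}$.*

The tail bound gives the same factor for any nonnegative, nondecreasing function of the error, averaged under any distribution on score vectors. At $\epsilon=0.04$, the factor is below $1.19$ on all of $\mathbb R^n$. We outline the argument next. Complete proofs are in the appendices.

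### 3.1 Derivation

Label the candidates so that $1=p_1\ge p_2\ge\dots\ge p_n$. For a regular $\epsilon$-DP mechanism, put

$$T_s=\sum_{r\ge s}x_r(q),\qquad y_s=\sum_{r\ne1,s}p_r .$$

For $t>0$, the probability of error at least $t$ is either zero or $T_s$ for some $s\ge2$. We therefore need lower bounds on these tails. The first lemma limits the probability of the best candidate.

**Lemma 1.** *If $q\in\mathbb Z^n$, then $x_1(q)\sum_{r\ge2}p_r\le1$.*

The second lemma describes what must happen if some tail is small.

**Lemma 2.** *Let $b_2\ge\dots\ge b_n>0$. Suppose that $T_s<\sum_{r\ge s}b_rp_r$ for some $s\ge2$, and take the largest such $s$. Then $x_s(q)<b_sp_s$. If $q\in\mathbb Z^n$, then with $z=y_s+p_2$,*

$$\text{(a)}\quad 1<b_s(2+y_s),\qquad\qquad\text{(b)}\quad 1-\frac1z<b_sz .$$

*For general $q\in\mathbb R^n$, we have $1<e^{\epsilon}b_s(2+y_s)$.*

*Proof (Sketch).* Raise the score of $s$ until it reaches the top. Privacy bounds its probability along the way. Whenever $s$ ties with another candidate, symmetry passes the bound to that candidate, and monotonicity preserves it as $s$ continues upward. At the end every candidate has an upper bound, and these bounds must sum to at least one. This gives (a). Stopping at the second-highest score and applying Lemma 1 gives (b). ∎

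We apply Lemma 2 with $b_r$ proportional to $g_r$. By (2),

$$(2+y_s)g_s\le f(y_s),\qquad\text{where}\quad f(y)=(2+y)\int_0^1(1-t)e^{-yt}\,dt. \tag{3}$$

The function $f$ stays below $1.14$, so (a) alone gives that constant. Moreover, $f$ exceeds $f(2)=1+e^{-2}$ only inside the interval $(2,4)$. There we use (b) to reach the exact constant.

### 3.2 Analysis of the Worst-Case Ratio

Fix $\epsilon$, and let $\mathcal M$ be defined for every $n$. Its *competitive ratio* is

$$\rho_\epsilon(\mathcal M)=\sup\frac{\mathbb E[\mathcal E(\mathcal M,q)]}{\mathbb E[\mathcal E(\mathcal M',q)]},$$

where the supremum is over all $n$, all nonconstant $q\in\mathbb Z^n$, and all regular $\epsilon$-DP mechanisms $\mathcal M'$.

**Theorem 2 (Exact Ratio).** *For every $\epsilon>0$, $\rho_\epsilon(\mathcal M_{PF})=1+e^{-2}$.*

The hard instances are $q=(0,-k,\dots,-k)$ with $n\approx2e^{\epsilon k}$. As $k$ grows, permute-and-flip misses the best candidate with probability tending to $(1+e^{-2})/2$. We construct regular mechanisms on all of $\mathbb R^n$ that bring this probability arbitrarily close to $1/2$.

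Some loss is unavoidable for any regular mechanism.

**Proposition 1.** *Every regular $\epsilon$-DP mechanism has $\rho_\epsilon(\mathcal M)\ge2/(2-e^{-2})>1.07$.*

Off the lattice, a factor of order $e^\epsilon$ is necessary in Theorem 1. For $n=2$, randomized response selects the worse candidate with probability $1/(1+e^\epsilon)$ and breaks ties fairly. It is regular and $\epsilon$-DP. As the gap between the scores tends to zero, it beats permute-and-flip by a factor tending to $(1+e^\epsilon)/2$.

## 4 Comparison with Exponential Mechanism

McKenna and Sheldon asked whether permute-and-flip can ever improve on the exponential mechanism by more than a factor of two [10, Section 4.1]. It cannot, and on the lattice neither can any other regular mechanism.

**Proposition 2.** *Suppose that $\mathcal M=\mathcal M_{PF}$ and $q\in\mathbb R^n$, or that $\mathcal M$ is any regular $\epsilon$-DP mechanism and $q\in\mathbb Z^n$. Then for all $t\ge0$,*

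$$\Pr[\mathcal E(\mathcal M_{EM},q)\ge t]\le\Big(1+\frac1Z\Big)\Pr[\mathcal E(\mathcal M,q)\ge t].$$

*In particular, $\mathbb E[\mathcal E(\mathcal M_{EM},q)]\le2\,\mathbb E[\mathcal E(\mathcal M,q)]$. Moreover, $\rho_\epsilon(\mathcal M_{EM})=2$.*

Replacing the exponential mechanism by permute-and-flip therefore lowers the competitive ratio from exactly $2$ to exactly $1+e^{-2}$.

## 5 Overall Optimality of Permute-and-Flip

We now ask when the factor in Theorem 1 disappears after averaging. For an integer $k\ge0$, let

$$Q=\{q\in\{-k,\dots,0\}^n:\ q_*=0\}.$$

Choose weights $\omega_0=1$ and $\omega_1,\dots,\omega_k\ge0$, and set

$$W(q)=\prod_r\omega_{-q_r},\qquad S=\sum_{t=1}^k\omega_te^{-\epsilon t}.$$

**Theorem 3 (Exact Threshold).**

1. *Suppose $n=2$ or $S\le1$. For every shift-invariant $\epsilon$-DP mechanism $\mathcal M$ and every nondecreasing function $\ell$,*
$$\sum_{q\in Q}W(q)\,\mathbb E[\ell(\mathcal E(\mathcal M_{PF},q))]\le\sum_{q\in Q}W(q)\,\mathbb E[\ell(\mathcal E(\mathcal M,q))].$$
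2. *Suppose $n\ge3$ and $S>1$. Then some regular $\epsilon$-DP mechanism violates this inequality for $\ell(t)=t$.*

The setting of [10, Theorem 3] is $\omega_t=1$ and $\ell(t)=t$. Since $\sum_{t\ge1}e^{-\epsilon t}\le1$ exactly when $\epsilon\ge\log2$, we obtain the following.

**Corollary 1.** *Let $n\ge3$. Permute-and-flip minimizes $\sum_{q\in Q}\mathbb E[\mathcal E(\mathcal M,q)]$ over regular $\epsilon$-DP mechanisms for every $k$ if and only if $\epsilon\ge\log2\approx0.69$.*

Below this threshold, Theorem 1 bounds the ratio to the optimum by $1+e^{-2}$ for all $n$ and $k$. In [10], that ratio was examined only numerically, on small lattices.

## 6 Related Work

The closest work is [10], from which we take the model, the regularity conditions and constraint (1). Our proof of the first part of Theorem 3 follows its linear programming duality approach. The relaxation in [10] compares each score only with the top score. We keep the constraint between each pair of consecutive scores, and this is what lowers the threshold.

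Ding et al. [5] showed that permute-and-flip has the same output distribution as report noisy max with exponential noise, so our results apply to that mechanism too. Zhao, Li and Wang [13] transferred the guarantees of [10] to language model decoding, and used integrals similar to (2).

Garrido and Matthes [6] report gains larger than two from mixing the exponential mechanism with a uniform choice among the leading candidates. Their privacy argument assumes that the set of leading candidates is the same on neighboring datasets. This fails under Definition 1, so their findings do not conflict with ours.

Lower bounds for private selection [3, 12] give worst-case rates up to constant factors. Lemma 1 is a variant of the packing argument [8]. Aldà and Simon [1] studied average-case optimality of the exponential mechanism through linear programming. Asi and Duchi [2] studied instance optimality for private estimation, using local minimax risk and unbiased mechanisms as benchmarks.

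Ghosh, Roughgarden and Sundararajan [7] found a mechanism for a counting query that, after post-processing, is optimal for all priors and monotone losses. Brenner and Nissim [4] showed that such exact universality fails for many other queries, and Kairouz, Oh and Viswanath [9] characterized optimal mechanisms in the local model. Theorem 1 is an approximate form of universality for regular selection mechanisms. We are not aware of an earlier constant-factor comparison of permute-and-flip with all regular mechanisms on individual score vectors.

## 7 Conclusions and Open Questions

For every privacy budget, the largest factor by which regular mechanisms can improve on permute-and-flip at lattice score vectors is exactly $1+e^{-2}$. On the uniform lattice average, no improvement is possible once $\epsilon\ge\log2$. Three questions remain.

1. What is the smallest competitive ratio of a regular mechanism? It lies between $2/(2-e^{-2})$ and $1+e^{-2}$.
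2. What is the exact ratio of permute-and-flip on real scores, as a function of $\epsilon$?
3. Which mechanism is optimal on average when $S>1$?

## A Proofs for Section 3: Instance Optimality of Permute-and-Flip

We first prove Lemmas 1 and 2 and record some estimates for $f$. We then prove Theorem 1, Theorem 2 and Proposition 1. Throughout, $C=1+e^{-2}$.

### A.1 Proofs of the Lemmas

**Proof of Lemma 1.** Obtain $q'$ from $q$ by lowering the first score to $q_n$. Fix $r\ge2$, and obtain $q''$ from $q'$ by raising score $r$ to $q_1$. Iterating (1) gives $x_r(q')\ge p_rx_r(q'')$.

Swapping coordinates $1$ and $r$ of $q''$ gives the vector $q$ with score $r$ lowered to $q_n$. By symmetry and monotonicity, $x_r(q'')\ge x_1(q)$. Hence

$$1\ge\sum_{r\ge2}x_r(q')\ge x_1(q)\sum_{r\ge2}p_r.\qquad∎$$

**Proof of Lemma 2.** Write $b=b_s$, $L_m=\sum_{r\ge m}p_r$ and $T_{n+1}=0$. By maximality of $s$, we have $T_{s+1}\ge\sum_{r>s}b_rp_r$, so $x_s(q)<bp_s$. Since the $b_r$ are nonincreasing, we also have $T_s<bL_s$.

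For $m\le s$, let $q^{(m)}$ be $q$ with score $s$ raised to $q_m$. On the lattice, (1) gives

$$x_s(q^{(m)})\le\frac{p_m}{p_s}\,x_s(q). \tag{4}$$

We bound the probability at $q^{(m)}$ of each candidate $r\ge m$.

- If $m\le r<s$, then monotonicity, symmetry and (4) give, in that order,
$$x_r(q^{(m)})\le x_r(q^{(r)})=x_s(q^{(r)})\le bp_r.$$
- If $r=s$, then (4) gives $x_s(q^{(m)})\le x_s(q)+b(p_m-p_s)$.
- If $r>s$, then monotonicity gives $x_r(q^{(m)})\le x_r(q)$.

Summing these bounds,

$$\sum_{r\ge m}x_r(q^{(m)})\le b(L_m-L_s+p_m-p_s)+T_s<b(L_m+p_m-p_s). \tag{5}$$

For $m=1$, the left side is $1$ and the right side is $b(2+y_s)$. This proves (a).

For $m=2$, the right side is $bz$ and the left side is $1-x_1(q^{(2)})$. The weights of candidates $2,\dots,n$ at $q^{(2)}$ sum to $z$, so Lemma 1 gives $x_1(q^{(2)})\le1/z$. This proves (b).

For real scores, round the increase $q_m-q_s$ up to an integer. Monotonicity and (1) then give (4) with an extra factor $e^\epsilon$. The three bounds above, and hence (5), hold with the same extra factor. Taking $m=1$ proves the last claim. ∎

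**Lemma 3.** *Let $G(y)=\int_0^1(1-t)e^{-yt}dt$, so that $f(y)=(2+y)G(y)$. For $y\ge0$:*

1. *$f(y)\le C$ unless $2<y<4$.*
2. *$f(y)<1.14<C+\frac1{200}$.*
3. *If $2\le y\le4$, then $f(y)\le C+\frac{y-2}{75}$ and $(2+y)G''(y)\ge\frac1{20}$.*

*Proof.* Integration by parts gives, for $y>0$,

$$f(y)=1+\int_0^1(1-2t)e^{-yt}dt=1+\frac1y-\frac2{y^2}+e^{-y}\Big(\frac1y+\frac2{y^2}\Big). \tag{6}$$

Since $1/y-2/y^2\le1/8$, we have $f(y)\le\frac98+\frac38e^{-4}<C$ for $y\ge4$.

The function

$$e^{y/2}f''(y)=\int_0^1t^2(1-2t)e^{y(1-2t)/2}dt$$

is increasing in $y$, and $f''(4)=(45e^{-4}-1)/64<0$. So $f$ is concave on $[0,4]$ and lies below its tangents there. From (6),

$$f(2)=C,\qquad 0<f'(2)=\frac{1-7e^{-2}}4<\frac1{75},\qquad f(2.7)<1.1394,\qquad|f'(2.7)|<0.0002.$$

The tangent at $2$ completes claim 1 and gives the first half of claim 3. The tangent at $2.7$ gives claim 2 on $[2,4]$, and claim 1 covers all other $y$.

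Finally, $G''$ is decreasing, with $G''(3)=e^{-3}/3>1/80$ and $G''(4)=(1+19e^{-4})/128>1/100$. Treating $[2,3]$ and $[3,4]$ separately gives $(2+y)G''(y)\ge1/20$. ∎

### A.2 Proof of Theorem 1

It suffices to prove the tail bounds, because integrating them over $t$ gives the bounds in expectation.

**Real scores.** If the tail bound fails, Lemma 2 applies with $b_r=g_r/(1.14\,e^\epsilon)$. It gives $1.14<(2+y_s)g_s\le f(y_s)$, which contradicts Lemma 3.

**Lattice scores.** If the tail bound fails, Lemma 2 applies with $b_r=g_r/C$. Let $s$ be the resulting index, and write $y=y_s$, $g=g_s$, $p=p_2$ and $z=y+p$. Define

$$\delta=y-2,\qquad\mu=f(y)-C,\qquad\nu=(2+y)g-C .$$

By (a) and (3), $0<\nu\le\mu$. Lemma 3 then gives

$$0<\delta<2,\qquad\mu\le\min\Big\{\frac{\delta}{75},\frac1{200}\Big\}. \tag{7}$$

Inequality (b) reads

$$C<g\,\frac{z^2}{z-1}=g\Big(2+y-\frac{\delta(1-p)-p^2}{z-1}\Big),$$

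that is, $\nu>\frac{g}{z-1}\big(\delta(1-p)-p^2\big)$. We have $g>C/(2+y)>1/6$ and $0<z-1<4$, so $g/(z-1)>1/40$. Since also $\nu>0$, the following holds whatever the sign of its right side:

$$\nu>\frac{\delta(1-p)-p^2}{40}. \tag{8}$$

**Case 1: $s\ge3$.** The product defining $g$ contains the factors $1-t$ and $1-pt$. Using $(1-u)e^u\le1-u^2/2$ for $u\ge0$,

$$g\le\int_0^1(1-t)(1-pt)e^{-(y-p)t}dt\le G(y)-\frac{p^2}2G''(y).$$

By Lemma 3, $\mu\ge\nu+p^2/40$. As $\nu>0$, (7) gives $p^2<1/5$, so $p<0.45$.

On the other hand, (8) gives $\mu>\delta(1-p)/40$. By (7), $1-p<40/75$, so $p>0.46$. This is a contradiction.

**Case 2: $s=2$.** The first inequality of (5), with $m=1$, gives $1\le(2-p)g_2/C+T_2$. By the choice of $s$, $CT_2<1-g_1$. Therefore

$$e^{-2}<(2-p)g_2-g_1=(1-p)\int_0^1(1-2t)P(t)\,dt,\qquad P(t)=\prod_{r\ge3}(1-tp_r). \tag{9}$$

We have $1-u^2\le(1-u)e^u\le1$ on $[0,1]$, and $\sum_{r\ge3}p_r^2\le py$. Hence

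$$0\le e^{-yt}-P(t)\le pyt^2e^{-yt}\le pt/e .$$

Together with (6), this yields

$$\int_0^1(1-2t)P(t)\,dt\le e^{-2}+\mu+\frac pe\int_{1/2}^1(2t-1)t\,dt=e^{-2}+\mu+\frac{5p}{24e}.$$

Substituting into (9) gives $\mu>\big(e^{-2}-\frac5{24e}\big)p>p/20$. By (7), $p<1/10$ and $p<4\delta/15$. Now (8) gives

$$\nu>\frac1{40}\Big(\frac9{10}-\frac4{150}\Big)\delta>\frac\delta{75}\ge\mu,$$

which contradicts $\nu\le\mu$. ∎

### A.3 Proof of Theorem 2

The upper bound is Theorem 1. For the lower bound, we construct a mechanism, show that it is regular and private, and evaluate it on the hard instances.

**Construction.** Fix $a\in(0,1)$, and let $\eta=a/50$ and $\gamma=\eta/(1-\eta)$. Write $u_+=\max(u,0)$, and define

$$\pi_r=\frac{e^{(1-\eta)\epsilon q_r}}{\sum_se^{(1-\eta)\epsilon q_s}},\qquad v_r=2\pi_r\big((n\pi_r)^\gamma-1\big)_+,\qquad V=\sum_rv_r,$$

$$P_r(t)=\prod_{s\ne r}(1-tv_s)_+,\qquad\tau_r=\frac1{\max(1,v_r)},\qquad F_r=v_r\int_0^{\tau_r}P_r(t)\,dt .$$

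Let $\Pi=\prod_s(1-v_s)_+$. Integrating the derivative of $\prod_s(1-tv_s)_+$ over $[0,1]$ shows that $\sum_rF_r=1-\Pi$. Put

$$A_r=\frac{1-a}2F_r+\frac a2\,\frac{v_r}{1+V},\qquad B=1-\sum_rA_r=\frac12+\frac{1-a}2\Pi+\frac a{2(1+V)} .$$

The mechanism $\mathcal M_a$ selects $r$ with probability

$$x_r=A_r+\pi_rB.$$

These probabilities are positive and sum to one. The mechanism is symmetric and shift-invariant.

**Monotonicity and privacy.** Each $x_r$ is locally Lipschitz in $q$. It is smooth outside the null set on which two scores tie, some $n\pi_s=1$, or some $v_s=1$. It therefore suffices to show, outside that set, that

$$\frac{\partial x_r}{\partial q_s}\le0\quad(s\ne r),\qquad\frac{\partial x_r}{\partial q_r}\le\epsilon x_r. \tag{10}$$

The first inequality gives monotonicity, and the second gives (1).

Regard $x_r$ as a function of independent variables $\pi_1,\dots,\pi_n$. Let $D_s=(1-\eta)\pi_s\,\partial/\partial\pi_s$ and $D=\sum_sD_s$. The chain rule gives

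$$\frac1\epsilon\frac{\partial x_r}{\partial q_s}=D_sx_r-\pi_sDx_r .$$

Also, $D_sv_s=v_s+c_s$, where $c_s=2\eta\pi_s\mathbf 1[n\pi_s>1]$ and $\sum_sc_s\le2\eta$. Below, $\partial_s$ denotes $\partial/\partial v_s$. The following three claims imply (10).

*Claim 1: $D_sx_r\le0$ for $s\ne r$.* Both $A_r$ and $B$ are nonincreasing in $v_s$.

*Claim 2: $D_rx_r\le x_r$.* The function $P_r$ is nonincreasing and convex, being a product of nonnegative functions with those properties, and $P_r(0)=1$. If $v_r<1$, then

$$\partial_rF_r=\int_0^1P_r(t)\,dt\le\frac{1+P_r(1)}2=\frac{1+\Pi-v_r\partial_r\Pi}2 .$$

If $v_r>1$, then $\Pi=\partial_r\Pi=0$, and

$$\partial_rF_r=\int_0^{\tau_r}\big(P_r(t)-P_r(\tau_r)\big)dt\le\frac12 ,$$

so the same bound holds. In both cases $\partial_rF_r\ge0$ and $v_r\partial_rF_r\le F_r$. For the second term of $A_r$, we have

$$0\le\partial_r\frac{v_r}{1+V}\le\frac1{1+V}\le\frac12\Big(1+\frac1{1+V}\Big).$$

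Combining these facts,

$$v_r\partial_rA_r\le A_r,\qquad0\le2\partial_rA_r\le B-v_r\partial_rB .$$

Since $c_r\le2\eta\pi_r$ and $\partial_rB\le0$,

$$\begin{aligned}D_rx_r&=(v_r+c_r)\partial_rA_r+(1-\eta)\pi_rB+\pi_r(v_r+c_r)\partial_rB\\&\le A_r+\pi_rB+\pi_r\big((1-\eta)v_r+c_r\big)\partial_rB\ \le\ x_r .\end{aligned}$$

*Claim 3: $Dx_r\ge0$.* We treat $A_r$ and $\pi_rB$ separately.

For $v_r>0$, a change of variable gives $F_r(\lambda v)=v_r\int_0^{\min(\lambda,1/v_r)}P_r(t)\,dt$, which is nondecreasing in $\lambda$. For $v_r=0$, $F_r(\lambda v)$ is zero. Thus

$$\sum_sv_s\partial_sA_r\ge\frac a2\,\frac{v_r}{(1+V)^2}.$$

For $s\ne r$, only values of $t$ with $tv_r\le1$ and $tv_s\le1$ contribute to $\partial_sF_r$. Hence

$$-\partial_sF_r\le v_r\int_0^1te^{2-tV}dt\le e^3v_r\int_0^\infty te^{-t(1+V)}dt=\frac{e^3v_r}{(1+V)^2}.$$

So $-\partial_sA_r\le11v_r/(1+V)^2$ for $s\ne r$, while $\partial_rA_r\ge0$. It follows that

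$$DA_r=\sum_s(v_s+c_s)\partial_sA_r\ge\Big(\frac a2-22\eta\Big)\frac{v_r}{(1+V)^2}\ge0 .$$

Next, $-\sum_sv_s\partial_s\Pi$ is at most the probability of exactly one head among independent coins with biases $\min(v_s,1)$, so it is at most $1$. As $V/(1+V)^2\le1/4$, we get $-\sum_sv_s\partial_sB\le\frac{1-a}2+\frac a8$. Also $-\partial_sB\le\frac12$ and $B\ge\frac12$. Therefore

$$D(\pi_rB)=\pi_r\big((1-\eta)B+DB\big)\ge\pi_r\Big(\frac{1-\eta}2-\frac{1-a}2-\frac a8-\eta\Big)\ge0 .$$

This proves Claim 3, so $\mathcal M_a$ is regular and $\epsilon$-DP.

**Evaluation.** Let $q=(0,-k,\dots,-k)$ with $n=\lceil2e^{\epsilon k}\rceil$, and let $k\to\infty$. Then $n\theta^k\to2$ and $\pi_1\sim2^{\eta-1}n^{-\eta}$, so

$$v_1=2n^\gamma\pi_1^{1/(1-\eta)}-2\pi_1\to1 .$$

For $s\ge2$ we have $\pi_s<1/n$, so $v_s=0$. Hence $F_1=\min(v_1,1)\to1$, and $\mathcal M_a$ misses candidate $1$ with probability at most $\frac{1+a}2+o(1)$.

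By (2), permute-and-flip misses it with probability

$$1-\int_0^1(1-t\theta^k)^{n-1}dt\ \to\ \frac{1+e^{-2}}2 .$$

Every miss has error $k$, so $\rho_\epsilon(\mathcal M_{PF})\ge C/(1+a)$. Letting $a\to0$ completes the proof. ∎

### A.4 Proof of Proposition 1

Assume $\rho=\rho_\epsilon(\mathcal M)$ is finite. Take $q$ and $n$ as in the evaluation above, and let $q'=(0,0,-k,\dots,-k)$. Let $u$ and $u'$ be the probabilities that $\mathcal M$ has nonzero error at $q$ and $q'$. By symmetry and (1),

$$u=(n-1)x_2(q)\ge(n-1)\theta^k\,\frac{1-u'}2,$$

so $u+u'\ge1-o(1)$.

Comparing with $\mathcal M_a$ at $q$ gives $u\le\rho\frac{1+a}2+o(1)$. At $q'$, the probability that permute-and-flip has nonzero error tends to $1-2G(2)=\frac{1-e^{-2}}2$, so $u'\le\rho\frac{1-e^{-2}}2+o(1)$. Letting $k\to\infty$ and then $a\to0$ gives $\rho(2-e^{-2})\ge2$. ∎

## B Proofs for Section 4: Comparison with Exponential Mechanism

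**Proof of Proposition 2.** The tail bound follows once we show that $T_s\ge\sum_{r\ge s}p_r/(1+Z)$ for all $s\ge2$.

On the lattice, suppose this fails, and apply Lemma 2 with $b_r=1/(1+Z)$. Part (a) gives $1+Z<2+y_s=1+Z-p_s$, which is false.

For permute-and-flip on real scores, Bernoulli's inequality gives $1-tp_s\ge(1-t)^{p_s}$. Hence

$$g_r\ge\int_0^1(1-t)^{Z-p_r}dt\ge\frac1{1+Z},$$

and the claim follows from (2).

Since $Z\ge1$, the factor is at most two. For $q=(0,-k)$, the two mechanisms select the worse candidate with probabilities $\theta^k/(1+\theta^k)$ and $\theta^k/2$. The ratio tends to two, so $\rho_\epsilon(\mathcal M_{EM})=2$. ∎

## C Proofs for Section 5: Overall Optimality of Permute-and-Flip

We prove the two parts of Theorem 3 in turn. By subtracting a constant, assume $\ell(0)=0$. Put $R=\sum_{t=1}^k\omega_t\theta^t\ell(t)\ge0$.

### C.1 Optimality When $n=2$ or $S\le1$

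Define $\lambda_1=0$ and $\lambda_{j+1}=R-S\lambda_j$. If $S\le1$, induction gives $0\le\lambda_j\le R$ for all $j$. If $n=2$, we need only $\lambda_1=0$ and $\lambda_2=R$. In both cases $\lambda_1,\dots,\lambda_n\ge0$.

Let $j(q)$ be the number of maximal scores in $q$. Since $\sum_rx_r(q)=1$, the weighted loss of $\mathcal M$ equals

$$\sum_{q\in Q}W(q)\lambda_{j(q)}+\sum_r\sum_{q\in Q}W(q)\big(\ell(-q_r)-\lambda_{j(q)}\big)x_r(q).$$

The first sum does not depend on $\mathcal M$. We show that the second is nonnegative, and that it vanishes for permute-and-flip.

Group its terms by $r$ and by the scores of the other candidates. Suppose $j$ of those other scores are zero. If $j=0$, the group consists of one term, with $q_r=0$ and coefficient $\ell(0)-\lambda_1=0$.

If $j\ge1$, let $u_t$ be $\theta^{-t}$ times the value of $x_r$ at $q_r=-t$. Up to the nonnegative factor $\prod_{s\ne r}\omega_{-q_s}$, the group contributes $\sum_{t=0}^kc_tu_t$, where

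$$c_0=-\lambda_{j+1},\qquad c_t=\omega_t\theta^t(\ell(t)-\lambda_j)\quad(t\ge1).$$

The recurrence gives $\sum_tc_t=0$. Since $c_0\le0$ and $\ell$ is nondecreasing, there is an $m$ with $c_t\le0$ for $t\le m$ and $c_t\ge0$ for $t>m$. By (1), $u_t$ is nondecreasing in $t$. Therefore

$$\sum_tc_tu_t=\sum_tc_t(u_t-u_m)\ge0 .$$

For permute-and-flip, (2) shows that $u_t$ is constant, so equality holds. ∎

### C.2 Strict Improvement When $n\ge3$ and $S>1$

We perturb permute-and-flip on the lattice and then extend the result to real scores.

**The perturbation.** For $q\in\mathbb Z^n$, let $\Gamma(q)=\prod_rp_r$, and define $\xi_r(q)$ as follows.

| | $q_r=q_*$ | $q_r<q_*$ |
|---|---|---|
| $j(q)=1$ | $(n-1)(n-2)\Gamma(q)$ | $-(n-2)\Gamma(q)$ |
| $j(q)=2$ | $-(n-2)\Gamma(q)$ | $2\Gamma(q)$ |
| $j(q)\ge3$ | $0$ | $0$ |

Then $\sum_r\xi_r(q)=0$, and $\xi$ is symmetric and invariant under integer shifts. Let $x$ denote the probabilities of permute-and-flip, and set

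$$\tilde x=x+h\xi,\qquad h=\frac{c\,\theta}{2n^2},\qquad c=\frac{(1-\theta)^n}{n^2}.$$

**Feasibility on the lattice.** Suppose $q_r<q_*$. Then $x$ satisfies (1) with equality, and $\Gamma(q+e_r)=\Gamma(q)/\theta$. The table shows that $\xi_r(q)\ge\theta\xi_r(q+e_r)$, with equality unless $r$ becomes the third maximizer. So $\tilde x$ satisfies (1) in this case.

By (2), $x$ satisfies all remaining constraints with slack.

- Nonnegativity: $x_r(q)\ge p_r/n$.
- Privacy when $q_r=q_*$:
$$x_r(q)-\theta x_r(q+e_r)=\int_\theta^1\prod_{i\ne r}(1-tp_i)\,dt\ge\frac{(1-\theta)^n}n .$$
- Monotonicity when $q_r=q_*$ and $s\ne r$:
$$x_s(q)-x_s(q+e_r)\ge p_s\int_\theta^1\prod_{i\ne s}(1-tp_i)\,dt\ge p_s\frac{(1-\theta)^n}n .$$
- Monotonicity when $q_r<q_*$ and $s\ne r$:
$$x_s(q)-x_s(q+e_r)=p_rp_s(\theta^{-1}-1)\int_0^1t\prod_{i\ne r,s}(1-tp_i)\,dt\ge p_rp_s\frac{1-\theta}{n(n-1)} .$$

Each slack is at least $c\,\Gamma(q)$. Every entry of $\xi(q)$ and $\xi(q+e_r)$ has absolute value at most $n^2\Gamma(q)/\theta$. By the choice of $h$, $\tilde x$ satisfies all these constraints.

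**Extension to real scores.** On input $q\in\mathbb R^n$, draw $U$ uniformly from $[0,1)$ and sample from $\tilde x(\lfloor q+U\mathbf 1\rfloor)$. Symmetry, monotonicity and (1) hold for each fixed $U$. The distribution $\tilde x(\lfloor q+U\mathbf 1\rfloor)$ has period one in $U$, so its average is shift-invariant. The resulting mechanism is therefore regular and $\epsilon$-DP, and it agrees with $\tilde x$ on the lattice.

**Change in error.** Take $\ell(t)=t$, so that $R\ge S>0$. The weighted error changes by $h\sum_{q\in Q}W(q)\sum_r(-q_r)\xi_r(q)$. In this sum:

- vectors with one maximizer contribute $-n(n-1)(n-2)RS^{n-2}$;
- vectors with two maximizers contribute $2\binom n2(n-2)RS^{n-3}$.

The total change is

$$h\,n(n-1)(n-2)\,R\,S^{n-3}(1-S)<0.\qquad∎$$
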